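# Machine Teaching without Omniscience: Gradient Descent Learners of Any Smooth Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online machine teaching, a teacher steers a gradient descent learner to a target by choosing its examples. Most guarantees assume an omniscient teacher, which sees the learner state. We show that this assumption can be removed for every learner with nonnegative smooth convex losses and a stable learning rate, whatever the set of available examples. If each initial state can be taught by its own sequence, then a single sequence teaches all of them, with no feedback. Its length is nearly linear in the dimension, polynomial in the omniscient teaching time and the size of the losses, and polylogarithmic in the inverse accuracy. No lower bound on curvature is assumed. A least-squares learner attains the bound up to logarithmic factors. For unconstrained learners with Lipschitz Hessians, exponential convergence is preserved. We also give a polynomial-time procedure that converts any omniscient teacher into a teacher that needs only samples from a prior.

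**Key words.** Machine teaching, unknown initialization, open-loop control, synchronization, nonexpansive maps

**MSC codes.** 68Q32, 93C55, 47H09, 90C25

## 1. Introduction.

Machine teaching asks how few examples suffice to train a learner when they are chosen by an expert who knows the target model [17]. For a gradient descent learner, this is a control problem whose inputs are the examples [9]. Liu et al. [10] showed that an *omniscient* teacher, which observes the learner state, achieves exponential convergence for several losses when the example set is rich enough. The state, however, is usually hidden. The learner may have been initialized at random or trained on data that the teacher has never seen.

One remedy is to query the learner until its state can be estimated [11]. Martin-Urcelay, Rozell and Bloch [12] asked whether the teacher can do without such a phase, or without feedback altogether. For the quadratic loss they proposed a greedy teacher that tracks a mean and a covariance, and stated an exponential bound on its mean square error. (Their argument compares the greedy choice with an example that depends on the hidden state. We do not rely on it.) For the same loss, Yeo et al. [15] showed that $O(d\log(1/\epsilon))$ synthesized examples teach a whole classroom of learners in dimension $d$. Both works depend on the updates being affine. For other losses and example sets, it has remained unclear how much of the power of a teacher comes from seeing the state.

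There are two reasons to expect that much of it does. First, moving a known learner only requires gradients that point the right way, whereas bringing two learners together requires curvature. Losses such as the Huber loss are affine on large regions, where an example translates all learners by the same vector. Second, a ball contains exponentially many distinguishable initial states, and nonlinear updates need not treat them alike.

We show that neither obstacle costs more than a polynomial factor. Call a teacher *blind* if it must present the same sequence to every initial state.

1. We prove that, for nonnegative smooth convex losses and an arbitrary example set, every target that an omniscient teacher can teach can also be taught blindly, with polynomial overhead (Theorem 3.1 and Corollary 3.8). For a learner confined to a ball, omniscient time $T$ gives blind time $\tilde O(dT^2)$.
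2. We show that the overhead is an additive $O(\log(1/\epsilon))$ for unconstrained, exponentially teachable learners with Lipschitz Hessians (Theorem 3.9). We also give an efficient construction that uses the omniscient teacher as a black box (Theorem 3.10).
3. We show that the main bound is attained up to logarithmic factors, and that the conclusion fails without convexity, nonnegativity or the restriction on the learning rate (Section 4).

A blind teaching sequence is a continuous analogue of a reset word for an automaton, and we follow the classical plan of first merging pairs of states [8]. Geometric versions of that plan appear in [6]. Bounds for automata are polynomial in the number of states, which here is exponential in $d$. Lie-algebraic ensemble control [1] gives qualitative results under bracket conditions, which we do not assume. Our proof borrows the telescoping argument for asymptotic regularity of nonexpansive maps [7], an inequality of Zarantonello [16], and the idea of a resilient core from robust statistics [14]. To our knowledge, the reduction from blind to omniscient teaching, the doubling argument of Lemma 3.2 and the nearly linear bound of Proposition 3.7 are new.

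## 2. Framework.

Let $\mathcal Z$ be an arbitrary set of examples. It may be a finite pool or a set of synthesized inputs, with true or altered labels. Each $z\in\mathcal Z$ has a convex loss $\ell_z:\mathbb R^d\to[0,\infty)$ with $L$-Lipschitz gradient. The learner state lies in a closed convex set $K$, possibly $\mathbb R^d$, and is updated by

$$\theta\mapsto f_z(\theta)=\Pi_K\big(\theta-\tau\nabla\ell_z(\theta)\big),\qquad 0<\tau<2/L, \tag{2.1}$$

where $\Pi_K$ is the Euclidean projection. The teacher knows these maps and a target $\theta^*\in K$. We translate coordinates so that $\theta^*=0$. The initial state is only known to lie in $\Theta=\{\theta\in K:\|\theta\|\le R\}$.

A *word* $w$ is a finite sequence of examples. We write $|w|$ for its length and identify $w$ with the composition of its updates, so $w\circ v$ presents $v$ first. The two teaching times differ only in the order of the quantifiers:

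$$T_{\rm omni}(\epsilon)=\min\{t:\ \forall\theta\in\Theta\ \ \exists w,\ |w|\le t,\ \|w(\theta)\|\le\epsilon\},$$

$$T_{\rm blind}(\epsilon)=\min\{t:\ \exists w,\ |w|\le t,\ \ \forall\theta\in\Theta,\ \|w(\theta)\|\le\epsilon\}.$$

The worst-case teaching time under any kind of feedback lies between them. Our bounds involve the parameters

$$B=\sup_{z}\ell_z(0),\qquad \omega=\frac{2}{2-\tau L},\qquad \alpha=\begin{cases}\omega-1&\text{if }K=\mathbb R^d,\\ \omega&\text{otherwise.}\end{cases}$$

For $\tau\le1/L$ we have $\alpha\le\omega\le2$. The main proof uses the losses only through the following lemma.

**Lemma 2.1.** *Let $w$ be a word, let $a,b\in K$, and put $u=b-a$ and $u'=w(b)-w(a)$. Then $\|u'\|\le\|u\|$, and*

$$\|u'-u\|^2\le\alpha|w|\,\big(\|u\|^2-\|u'\|^2\big), \tag{2.2}$$

$$\|w(0)\|^2\le2\omega\tau B|w|. \tag{2.3}$$

*Proof.* A convex function with $L$-Lipschitz gradient satisfies [13, Theorem 2.1.5]

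$$\ell(b)\ge\ell(a)+\langle\nabla\ell(a),b-a\rangle+\tfrac1{2L}\|\nabla\ell(b)-\nabla\ell(a)\|^2. \tag{2.4}$$

Adding the same inequality with $a,b$ exchanged gives $\langle\nabla\ell(b)-\nabla\ell(a),u\rangle\ge\|\nabla\ell(b)-\nabla\ell(a)\|^2/L$. Hence one gradient step satisfies $\|u'-u\|^2\le(\omega-1)(\|u\|^2-\|u'\|^2)$. A projection satisfies this inequality with constant $1$ [4, Chapter 4]. Both maps are therefore nonexpansive. The triangle and Cauchy–Schwarz inequalities along the word give (2.2).

For (2.3), let $\zeta=\nabla\ell_z(\theta)$, $\zeta_0=\nabla\ell_z(0)$ and $s=\tau L$. Smoothness and nonnegativity give $\|\zeta\|^2\le2L\ell_z(\theta)$ and $\|\zeta_0\|^2\le2LB$. Since $0\in K$, applying (2.4) with $a=\theta$ and $b=0$ yields

$$\|f_z(\theta)\|^2-\|\theta\|^2\le-2\tau\langle\zeta,\theta\rangle+\tau^2\|\zeta\|^2\le2\tau B+\frac\tau L\Big[(s-1)\|\zeta\|^2-\|\zeta-\zeta_0\|^2\Big].$$

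The maximum of the bracket over $\zeta$ is $\frac{s-1}{2-s}\|\zeta_0\|^2\le2(\omega-1)LB$. Each step thus adds at most $2\omega\tau B$ to the squared norm. ∎

The blind teacher will reuse the words of the omniscient one. Fix $0<\eta\le R/24$ and suppose that $T=T_{\rm omni}(\eta/2)$ is finite. Round each $\theta\in\Theta$ to the grid $(\eta/\sqrt d)\mathbb Z^d$ and project the result onto $\Theta$. This moves $\theta$ by at most $\eta/2$. For each point so obtained, fix an omniscient word of accuracy $\eta/2$. We call it the *lesson* for $\theta$ and denote it by $g_\theta$. Then

$$|g_\theta|\le T,\qquad\|g_\theta(\theta)\|\le\eta, \tag{2.5}$$

and there are at most $\Lambda=(3R\sqrt d/\eta)^d$ distinct lessons.

**Lemma 2.2.** *A lesson increases the norm of a state by at most $2R$. For each integer $j\ge1$, any given state of norm at most $jR$ can be brought within $\eta$ of $0$ by at most $2j$ lessons.*

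*Proof.* By (2.5), $\|g_\theta(a)\|\le\|a-\theta\|+\eta$, which gives the first claim. If $\|a\|>R$, the lesson for $\theta=Ra/\|a\|\in\Theta$ lowers the norm by at least $R/2$. After at most $2(j-1)$ such lessons the state is in $\Theta$, and one more suffices. ∎

We refer to this operation as *returning* the state.

## 3. Theoretical Guarantees.

We first bound the blind teaching time for all learners of the form (2.1). We then turn to exponential convergence and to the computation of the teaching sequence.

### 3.1. Blind Teaching with Polynomial Overhead.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Consider any learner of the form (2.1) and any $0<\epsilon\le R/2$. Set*

$$T=T_{\rm omni}\Big(\frac{c\,\epsilon}{\sqrt d}\Big),\qquad\kappa=\min\Big\{\frac{\omega\tau BT}{R^2},\ \frac{\operatorname{diam}K}{R}\Big\},\qquad N=T\Big(\kappa+\log\frac{dR}{\epsilon}\Big).$$

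*Then*

$$T_{\rm blind}(\epsilon)\le C\,d\,\log^2(2d)\,\log\frac R\epsilon\cdot N(1+\alpha N). \tag{3.1}$$

*If $B=0$, the factor $N(1+\alpha N)$ may be replaced by $T$.*

When $K=\Theta$ we have $\kappa\le2$, and (3.1) is $\omega dT^2$ up to logarithmic factors. We may assume that $T\ge1$ and that $T$ and $\kappa$ are finite. The proof has two parts. We show that any two known states can be brought together, and then that a few well-chosen pairs carry all other states with them.

#### Merging Two Learners

In this part $\eta\le R/24$ is arbitrary, $T=T_{\rm omni}(\eta/2)$, and $\kappa$ is defined from $T$ as in the theorem. Put

$$J=\lfloor200\kappa\rfloor+1,\qquad n=1+2\lceil\log_2(R/\eta)\rceil+J.$$

Suppose that every short word merely translated a given pair of states. Lessons could then place two copies of the pair end to end, producing a pair twice as long that is again only translated. After logarithmically many doublings, some lesson would translate the learner by a distance of order $R$ each time it is repeated. This is incompatible with (2.3). The next lemma makes the argument quantitative.

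**Lemma 3.2.** *Let $a\in\Theta$ and $b=a+he\in K$, where $\|e\|=1$ and $12\eta\le h\le R/2$. There is a word $w$ made of at most $n$ lessons such that $\langle w(b)-w(a),e\rangle\le h/2$.*

*Proof.* Let $k\ge0$ be the largest integer with $2^k(h+3\eta)\le R$. Define

$$q_0=g_a(b),\qquad p_i=g_{q_i}(0),\qquad q_{i+1}=g_{p_i}(q_i)\qquad(0\le i<k).$$

Nonexpansiveness and (2.5) give

$$\|q_0\|\le h+\eta,\qquad \|p_i\|\le\|q_i\|+\eta,\qquad \|q_{i+1}\|\le\|q_i-p_i\|+\eta\le2\|q_i\|+2\eta.$$

By induction, $\|q_i\|+2\eta\le2^i(h+3\eta)\le R$. All these points therefore lie in $\Theta$, and their lessons are defined.

For a word $v$, let $\Gamma_i(v)=\langle v(q_i)-v(0),e\rangle-2\eta$. With $v'=v\circ g_{p_i}$ and $v''=v'\circ g_{q_i}$, we have

$$v(q_{i+1})-v(0)=[v'(q_i)-v'(0)]+[v'(0)-v''(q_i)]+[v''(q_i)-v''(0)]+[v''(0)-v(0)].$$

Since $v''(q_i)=v'(g_{q_i}(q_i))$ and $v''(0)=v(g_{p_i}(p_i))$, the second and fourth brackets have norm at most $\eta$. Consequently,

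$$\Gamma_{i+1}(v)\ge\Gamma_i(v')+\Gamma_i(v''). \tag{3.2}$$

Now let $g=g_{q_k}$. For $j\ge1$, the point $g^j(q_k)$ is within $\eta$ of $g^{j-1}(0)$, so $\Gamma_k(g^j)\le\langle g^{j-1}(0)-g^j(0),e\rangle$. Summing, and using (2.3) and $\kappa\le J/200$,

$$\sum_{j=1}^J\Gamma_k(g^j)\le\|g^J(0)\|\le\min\big\{\sqrt{2\omega\tau BTJ},\ \operatorname{diam}K\big\}\le\frac{JR}{10}.$$

Choose $j\le J$ with $\Gamma_k(g^j)\le R/10$. Start from $v=g^j$. For $i=k-1,\dots,0$, replace $v$ by whichever of $v',v''$ has the smaller value of $\Gamma_i$. By (3.2), we end with a word $v$ of at most $J+2k$ lessons such that $\Gamma_0(v)\le2^{-k}R/10$. The maximality of $k$ gives $2^{-k}R<2(h+3\eta)\le5h/2$, so $\Gamma_0(v)\le h/4$.

Finally, take $w=v\circ g_a$. Then $w(b)=v(q_0)$ and $\|w(a)-v(0)\|\le\eta$. Hence $\langle w(b)-w(a),e\rangle\le\Gamma_0(v)+3\eta\le h/2$. ∎

We say that a word *halves* the pair $(a,b)$ if $\|w(a)-w(b)\|\le\|a-b\|/2$ and $w(a)\in\Theta$.

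**Lemma 3.3.** *Every pair $a,b\in K$ with $\|a\|\le3R$ and $24\eta\le\|a-b\|\le2R$ is halved by a word of at most $M=O(n(1+\alpha nT))$ lessons. If $B=0$, one may take $M=16$.*

*Proof.* First return $a$. Let $u=he$ be the current difference between the two states, with $\|e\|=1$. Until the distance has been halved, $12\eta\le h\le2R$. There is then a word $w$ of at most $n$ lessons after which the difference $u'$ satisfies

$$\langle u',e\rangle\le\tfrac78h. \tag{3.3}$$

For $h\le R/2$, this follows from Lemma 3.2. For $h>R/2$, apply that lemma to the initial segment of length $R/2$ and use nonexpansiveness on the remainder. This gives $\langle u',e\rangle\le R/4+(h-R/2)\le7h/8$.

By (3.3), $\|u'-u\|\ge h/8$. Inequality (2.2) then gives

$$\|u'\|^2\le\Big(1-\frac1{64\alpha nT}\Big)h^2.$$

After $w$, the first state has norm at most $(2n+1)R$, and we return it with at most $4n+2$ lessons. At most $\lceil64\alpha nT\ln4\rceil$ such rounds halve the distance.

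If $B=0$, every word fixes $0$ by (2.3), so norms never increase. Returning $a$ and then $b$ takes at most $6+10$ lessons and leaves both within $\eta$ of $0$. ∎

#### Merging All Learners

This part uses only nonexpansiveness. The pairs that we halve are weighted averages of possible learner states, and halving them forces the variance of those states to fall.

Fix points $\theta_1,\dots,\theta_P\in K$. For $\varphi\in\mathbb R^P$, write $m(\varphi)=\sum_i\varphi_i\theta_i$. Inequalities between vectors are coordinatewise. The variance of a probability vector $\mu$ is

$$V(\mu)=\sum_i\mu_i\|\theta_i\|^2-\|m(\mu)\|^2=\tfrac12\sum_{i,j}\mu_i\mu_j\|\theta_i-\theta_j\|^2.$$

Applying a word $w$ to the points lowers the variance by

$$\Delta_w(\mu)=\tfrac12\sum_{i,j}\mu_i\mu_j\big(\|\theta_i-\theta_j\|^2-\|w(\theta_i)-w(\theta_j)\|^2\big), \tag{3.4}$$

a sum of nonnegative terms.

**Lemma 3.4.** *Let $\mu,\nu_+,\nu_-$ be probability vectors with $(\nu_++\nu_-)/2\le A\mu$. Put $m_\pm=m(\nu_\pm)$ and $h=\|m_+-m_-\|$. If $\|w(m_+)-w(m_-)\|\le3h/4$, then $\Delta_w(\mu)\ge h^2/(512A^2)$.*

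*Proof.* Write $\Delta_\pm=\Delta_w(\nu_\pm)$ and $\bar w_\pm=\sum_i\nu_{\pm,i}w(\theta_i)$. Nonexpansiveness gives $\sum_i\nu_{\pm,i}\|w(\theta_i)-w(m_\pm)\|^2\le V(\nu_\pm)$. The left side equals $V(\nu_\pm)-\Delta_\pm+\|\bar w_\pm-w(m_\pm)\|^2$. We obtain Zarantonello's inequality [16],

$$\|\bar w_\pm-w(m_\pm)\|^2\le\Delta_\pm.$$

Let $\nu=(\nu_++\nu_-)/2$. If $\Delta_++\Delta_-\ge h^2/128$, dropping the cross terms in (3.4) gives $\Delta_w(\nu)\ge(\Delta_++\Delta_-)/4\ge h^2/512$. Otherwise $\|\bar w_+-\bar w_-\|\le3h/4+\sqrt{2(\Delta_++\Delta_-)}\le7h/8$, and the law of total variance gives

$$\Delta_w(\nu)=\tfrac12(\Delta_++\Delta_-)+\tfrac14\big(h^2-\|\bar w_+-\bar w_-\|^2\big)\ge h^2/512.$$

In both cases, $\Delta_w(\nu)\le A^2\Delta_w(\mu)$ by (3.4). ∎

We next find two averages that are far apart. For a nonzero vector $\nu\ge0$ with $\|\nu\|_1\le1$, call $\varphi$ a *$\nu$-split* if $\sum_i\varphi_i=0$ and $|\varphi|\le\nu$. Define

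$$W(\nu)=\max\{\|m(\varphi)\|:\varphi\text{ is a }\nu\text{-split}\},\qquad Q(\nu)=\sum_{i,j}\nu_i\nu_j\|\theta_i-\theta_j\|.$$

The function $W$ is nondecreasing in $\nu$.

**Lemma 3.5.** *There is a $\nu$-split with $\|m(\varphi)\|\ge Q(\nu)/(7\sqrt d)$, and it can be found in time polynomial in $d$ and $P$.*

*Proof.* Let $\bar\theta=m(\nu)/\|\nu\|_1$, so that $Q(\nu)\le2\sum_i\nu_i\|\theta_i-\bar\theta\|$. Let $\xi\in\{\pm1\}^d$ have uniform, four-wise independent coordinates. Since $\mathbb E\langle x,\xi\rangle^2=\|x\|^2$ and $\mathbb E\langle x,\xi\rangle^4\le3\|x\|^4$, Hölder's inequality gives $\mathbb E|\langle x,\xi\rangle|\ge\|x\|/\sqrt3$. Some $\xi$ therefore satisfies

$$\sum_i\nu_i|\langle\theta_i-\bar\theta,\xi\rangle|\ge\frac{Q(\nu)}{2\sqrt3}.$$

It can be found by enumeration, since four-wise independent signs have explicit sample spaces of polynomial size [2]. Let $s_i$ be the sign of $\langle\theta_i-\bar\theta,\xi\rangle$, and let $\bar s$ be the $\nu$-weighted average of these signs. Then $\varphi_i=\nu_i(s_i-\bar s)/2$ is a $\nu$-split with $\langle m(\varphi),\xi\rangle\ge Q(\nu)/(4\sqrt3)$. Dividing by $\|\xi\|=\sqrt d$ proves the claim. ∎

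These two lemmas reduce the variance under one distribution. To reach every initial state at a cost nearly linear in $d$, we need a pair that works for all nearby distributions at once.

**Lemma 3.6.** *There are an absolute constant $c_1>0$ and a number $\gamma=\gamma(d)\ge c_1/\log(2d)$ with the following property. Suppose that the points have diameter at most $r$ and that $V(\mu)\ge r^2/128$. Then their convex hull contains points $m_+,m_-$ at distance $h\ge r/(448\sqrt d)$ such that*

$$\|w(m_+)-w(m_-)\|\le h/2\quad\Longrightarrow\quad\Delta_w(\mu')\ge c_1r^2/d$$

*for every word $w$ and every probability vector $\mu'$ with $\|\mu'-\mu\|_1\le\gamma$.*

*Proof.* We have $Q(\mu)\ge2V(\mu)/r\ge r/64$. If $0\le\nu\le\mu$ and $\|\nu\|_1\ge255/256$, then $Q(\nu)\ge Q(\mu)-r(1-\|\nu\|_1^2)\ge r/128$. For such $\nu$, Lemma 3.5 and the diameter bound give

$$\frac r{896\sqrt d}\le W(\nu)\le r. \tag{3.5}$$

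Set $t_0=4096(\lfloor\log_2(896\sqrt d)\rfloor+1)$ and $\gamma=1/(256t_0)$. We first discard small amounts of mass that have a large effect on the mean. Start from $\nu^0=\mu$. As long as there is a $\nu^t$-split $\varphi^t$ with $\|\varphi^t\|_1\le\gamma$ and $\|m(\varphi^t)\|>W(\nu^t)/32$, put $\nu^{t+1}=\nu^t-|\varphi^t|$.

Every signed sum of $\varphi^t,\dots,\varphi^{t+4095}$ is a $\nu^t$-split. Averaging over the signs gives

$$W(\nu^t)^2\ge\sum_{j=t}^{t+4095}\|m(\varphi^j)\|^2\ge4\,W(\nu^{t+4096})^2.$$

If the process made $t_0$ steps, it would discard mass at most $1/256$ and reach $W<r/(896\sqrt d)$, contradicting (3.5). It therefore stops earlier, at a vector $\nu$ that satisfies (3.5) and

$$\|m(\varphi)\|\le W(\nu)/32\quad\text{for every }\nu\text{-split with }\|\varphi\|_1\le\gamma. \tag{3.6}$$

Let $\varphi^*$ attain $W(\nu)$, and put $\nu_\pm=(\nu\pm\varphi^*)/\|\nu\|_1$ and $m_\pm=m(\nu_\pm)$. The $\nu_\pm$ are probability vectors bounded by $4\nu$, and $h=\|m_+-m_-\|\ge2W(\nu)\ge r/(448\sqrt d)$.

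Given $\mu'$, let $\lambda_i=\min\{1,\mu_i'/\mu_i\}$, with $\lambda_i=1$ if $\mu_i=0$. Define

$$\delta_\pm=\sum_i(1-\lambda_i)\nu_{\pm,i},\qquad\nu'_{\pm,i}=\frac{\lambda_i\nu_{\pm,i}}{1-\delta_\pm}.$$

Here $\delta_\pm\le4\sum_i(\mu_i-\mu_i')_+\le2\gamma\le1/2$. It follows that

$$\nu'_\pm\le8\mu',\qquad|\nu'_\pm-\nu_\pm|\le\nu_\pm\le4\nu,\qquad\|\nu'_\pm-\nu_\pm\|_1\le2\delta_\pm\le4\gamma.$$

Applying (3.6) to $(\nu'_\pm-\nu_\pm)/4$ gives $\|m(\nu'_\pm)-m_\pm\|\le W(\nu)/8\le h/16$. The points $m(\nu'_\pm)$ are thus at least $7h/8$ apart, while their images under $w$ are at most $5h/8\le\frac34\cdot\frac78h$ apart. Lemma 3.4 with $A=8$ completes the proof. ∎

**Proposition 3.7.** *Let $0<\epsilon\le R/2$. Suppose that every pair $a,b\in K$ with $\|a\|\le3R$ and $\epsilon/(896\sqrt d)\le\|a-b\|\le2R$ is halved by a word of length at most $H$. Then some word of length $O(Hd\log^2(2d)\log(R/\epsilon))$ maps $\Theta$ onto a set of diameter at most $\epsilon/2$ whose points have norm at most $3R$.*

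*Proof.* Let $S$ denote the current image of $\Theta$. Its diameter never exceeds $2R$. We only halve pairs $(a,b)$ in the convex hull of $S$. Every point of $S$ is within $2R$ of $a$, and $a$ is sent into $\Theta$. Hence $S$ lies in the ball of radius $3R$ after each halving.

It suffices to show that, if $\operatorname{diam}S\le r$ with $\epsilon/2<r\le2R$, then $O(d\log^2(2d))$ halvings bring the diameter to at most $r/2$. Choose an $r/8$-net $\theta_1,\dots,\theta_P$ of $S$, with $P\le17^d$ by the usual volume bound, and let these points evolve with $S$. Define

$$F(\mu)=V(\mu)-\sigma\sum_i\mu_i\ln\mu_i,\qquad\sigma=\frac{r^2}{128\,d\ln17},\qquad\Psi=\max_\mu F(\mu),$$

where the maximum is over probability vectors. The entropy term lies in $[0,r^2/128]$, so $0\le\Psi\le r^2$.

Suppose that two net points are more than $r/4$ apart. Giving each weight $1/2$ shows that $\Psi\ge r^2/64$. The maximizer $\mu$ therefore has $V(\mu)\ge r^2/128$. The pair given by Lemma 3.6 satisfies the hypothesis of the proposition, so we may apply a word $w$ that halves it.

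The function $V$ is concave. Entropy is $1$-strongly concave in the $\ell_1$ norm, by Pinsker's inequality. For every probability vector $\mu'$, the value of $F$ after applying $w$ is therefore

$$F(\mu')-\Delta_w(\mu')\le\Psi-\frac\sigma2\|\mu'-\mu\|_1^2-\Delta_w(\mu')\le\Psi-\min\Big\{\frac{\sigma\gamma^2}2,\ \frac{c_1r^2}d\Big\}.$$

The last step uses the quadratic term when $\|\mu'-\mu\|_1>\gamma$ and Lemma 3.6 otherwise.

Each halving thus lowers $\Psi$ by at least a constant times $r^2/(d\log^2(2d))$. After $O(d\log^2(2d))$ halvings, the net has diameter at most $r/4$. Every point of $S$ is still within $r/8$ of a net point, so $\operatorname{diam}S\le r/2$. ∎

*Proof of Theorem 3.1.* Take $\eta=\epsilon/(25000\sqrt d)$ and $c=1/50000$. Then $24\eta\le\epsilon/(896\sqrt d)$ and $nT=O(N)$. By Lemma 3.3, Proposition 3.7 applies with $H=MT=O(N(1+\alpha N))$, or with $H=16T$ if $B=0$. Follow the resulting word by at most six lessons that return one point of the image of $\Theta$. All states then lie within $\epsilon/2+\eta\le\epsilon$ of the target. ∎

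The qualitative form of the theorem needs no bound on $B$ or on $K$.

**Corollary 3.8.** *Suppose that each state in some neighborhood of the target in $K$ can be steered arbitrarily close to the target. Then, for every bounded set of initial states and every $\epsilon>0$, a single word brings the whole set within $\epsilon$ of the target.*

*Proof.* Choose $R$ so that $\Theta$ lies in the neighborhood. By compactness and nonexpansiveness, $T_{\rm omni}$ is finite at every positive accuracy. Construct lessons with $\eta=\min\{R/24,c\epsilon/\sqrt d\}$. Let the bounded set lie in the ball of radius $R'\ge2\epsilon$. By Lemma 2.2, the lessons teach each state in that ball to accuracy $\eta$ in bounded time. Restrict $\mathcal Z$ to the finitely many examples they contain, which makes $B$ finite, and apply Theorem 3.1 with radius $R'$. ∎

These results also cover the mismatched feature spaces of [12]. Suppose that an unconstrained learner has losses $\ell(\langle\theta,\mathcal Gx\rangle,y)$ in the original coordinates, with $\mathcal G$ an unknown orthonormal map. As observed in [12], $\mathcal G^T\theta$ follows the dynamics with $\mathcal G=I$. The unknown map therefore only changes the initial state in the teacher's coordinates, which a blind teacher does not need to know.

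### 3.2. Exponential Convergence.

If $B<\infty$ and $T_{\rm omni}(\epsilon)=O(\log(1/\epsilon))$, Theorem 3.1 gives $T_{\rm blind}(\epsilon)=O(\log^5(1/\epsilon))$. With one more derivative, lessons of a single fixed accuracy can merge pairs at all scales, and the exponential rate is preserved.

**Theorem 3.9.** *Let $K=\mathbb R^d$ and $B<\infty$, and suppose that all losses have $\rho$-Lipschitz Hessians. If $T_{\rm omni}(\epsilon)=o(\epsilon^{-1/2})$ as $\epsilon\to0$, then there is a constant $C_0$, independent of $\epsilon$, such that*

$$T_{\rm blind}(\epsilon)\le T_{\rm omni}(\epsilon/2)+C_0\log(R/\epsilon)\qquad\text{for all }0<\epsilon\le R/2.$$

*In particular, $T_{\rm omni}(\epsilon)=O(\log(1/\epsilon))$ if and only if $T_{\rm blind}(\epsilon)=O(\log(1/\epsilon))$.*

*Proof.* As $\eta\to0$, we have $nT=O(T^2+T\log(1/\eta))=o(1/\eta)$. Fix $\eta\le R/24$, independently of $\epsilon$, so that $12\eta\rho\tau nT\le1/4$.

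We claim that (3.3) can also be achieved for $a\in\Theta$ and $b=a+he$ with $0<h<12\eta$. Let $w$ be the word that Lemma 3.2 gives for $a$ and $a+12\eta e$. Its Jacobian $Dw$ is a product of at most $nT$ matrices. Each has norm at most $1$ and is a $\rho\tau$-Lipschitz function of the initial state. Hence $\psi(t)=\langle Dw(a+te)e,e\rangle$ is $\rho\tau nT$-Lipschitz. Its average over $[0,12\eta]$ is at most $1/2$, so $\psi\le3/4$ on that interval. Integrating over $[0,h]$ proves the claim.

The proof of Lemma 3.3 now applies at every distance in $(0,2R]$. Proposition 3.7 therefore holds with $H=O(nT(1+\alpha nT))$, which does not depend on $\epsilon$. Once the image of $\Theta$ has diameter at most $\epsilon/2$, return one of its points to $\Theta$. Then present an omniscient word of accuracy $\epsilon/2$ for that point. ∎

The assumptions on the losses hold for linear models with quadratic, logistic or softmax loss, on any set of examples with bounded features and labels. For these learners and $\tau<2/L$, every exponential guarantee for an omniscient teacher on $\Theta$ has a counterpart without feedback.

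### 3.3. Blind Teaching by Lessons (BTL).

The proof of Proposition 3.7 tracks a net of exponential size. If the teacher has a prior $\pi$ on $\Theta$ and accepts a small probability of failure, it can track polynomially many simulated learners instead. Algorithm 3.1 does so, with the lessons used in the proof of Theorem 3.1. Each word that it selects is appended to the output and applied to all simulated learners.

**Algorithm 3.1** BTL

```
Draw θ_1, ..., θ_P independently from π.
for r = 2R, R, R/2, ... as long as r > ε/2 do
    while I = {i : ‖θ_i − θ_1‖ > r/2} is nonempty do
        Give weight 1/2 to index 1 and 1/(2|I|) to each i in I; call this ν.
        while more than half of the i in I have ‖θ_i − θ_1‖ > r/2 do
            Compute a ν-split φ by Lemma 3.5.
            Halve the pair (m(ν + φ), m(ν − φ)) by Lemma 3.3.
Return θ_1 to the target by Lemma 2.2.
```

We count as one operation a sample from $\pi$, a call to the omniscient teacher, a learner update, a projection onto $\Theta$, or an arithmetic operation.

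**Theorem 3.10.** *Let $p,\delta\in(0,1)$, and let $\epsilon$ and $N$ be as in Theorem 3.1. For some $P$ polynomial in $d,N,\alpha,1/p$ and $\log(1/\delta)$, BTL uses polynomially many operations and outputs a word $w$ of length*

$$O\big(d\log(2P)\log(R/\epsilon)\,N(1+\alpha N)\big).$$

*With probability at least $1-\delta$, this word satisfies $\pi\{\theta:\|w(\theta)\|>\epsilon\}\le p$.*

*Proof.* At stage $r$, all simulated learners are within $r$ of $\theta_1$, so $V(\nu)\le r^2$. As in Proposition 3.7, they have diameter at most $2R$ and lie in the ball of radius $3R$ after each halving.

While the innermost condition holds, $Q(\nu)\ge r/8$. The selected pair is then at distance $2\|m(\varphi)\|\ge r/(28\sqrt d)\ge24\eta$, so Lemma 3.3 applies. By Lemma 3.4 with $A=1$, each halving lowers $V(\nu)$ by at least a constant times $r^2/d$. The innermost loop therefore ends after $O(d)$ halvings, and the next set $I$ is at most half as large.

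The output thus has at most $M'=O(Md\log(2P)\log(R/\epsilon))$ lessons, and it brings every sample within $\epsilon$ of the target. The proof of Lemma 3.2 finds its word by comparing $J+2k$ candidates of at most $n$ lessons each, so the number of operations is polynomial.

We conclude with Occam's razor [5]. The set of lessons is fixed before sampling, and at most $(\Lambda+1)^{M'}$ words consist of at most $M'$ lessons. The probability that one of them fails on prior mass greater than $p$ but succeeds on all samples is at most $(\Lambda+1)^{M'}e^{-pP}$. Since $\ln\Lambda=O(d\log(dR/\epsilon))$ and $M'$ is logarithmic in $P$, a polynomial $P$ makes this at most $\delta$. ∎

## 4. Limits of the Guarantees.

We now test the bound and its assumptions on explicit learners. In all of them $K=\mathbb R^d$.

### 4.1. Sharpness of the Bound.

The linear dependence on $d$ and a quadratic dependence on the omniscient time are already needed for least squares with binary labels.

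**Proposition 4.1.** *Let $\tau=R=1$ and let $t\ge2$ be an integer. Consider the losses $\frac12(\langle\theta,x\rangle-y)^2$ with $\|x\|\le1/t$ and $y=\pm1$. Then $T_{\rm omni}(0)\le t$, while $T_{\rm blind}(\epsilon)\ge d(t^2-1)\ln(1/\epsilon)$.*

*Proof.* The example $x=s\theta/\|\theta\|$, $y=-1$ moves $\theta$ toward $0$ by $s+s^2\|\theta\|$. A suitable $s\le1/t$ either lands on $0$ or lowers the norm by at least $1/t$. This gives the first bound.

A word $w$ is an affine map whose linear part has determinant at least $(1-t^{-2})^{|w|}$. If it sends the unit ball into a ball of radius $\epsilon$, this determinant is at most $\epsilon^d$. The inequality $-\ln(1-t^{-2})\le1/(t^2-1)$ gives the second bound. ∎

For this learner, $B=1/2$, $\alpha\le t^{-2}$ and $\kappa\le t$. The right side of (3.1) is therefore $dt^2$ up to factors polylogarithmic in $d/\epsilon$, which matches the lower bound.

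Theorem 3.1 also asks the omniscient teacher for an accuracy finer by a factor of order $\sqrt d$. This exponent cannot be lowered.

**Proposition 4.2.** *Let $\tau=1$, $\eta>0$ and $0<\epsilon\le R/2$. Consider the squared hinge losses $\frac12(\langle\theta,x\rangle-\eta)_+^2$ with $\|x\|=1$. Then $T_{\rm omni}(\eta)\le1$, while $T_{\rm blind}(\epsilon)\ge\exp(d\eta^2/(8\epsilon^2))$.*

*Proof.* The update is the projection onto $\{\theta:\langle\theta,x\rangle\le\eta\}$, and $x=\theta/\|\theta\|$ gives the first bound. A blind teacher must move every point of the sphere of radius $2\epsilon$. The caps $\{\langle\theta,x\rangle>\eta\}$ of its examples must therefore cover that sphere. Each cap has relative measure at most $\exp(-d\eta^2/(8\epsilon^2))$ [3, Lemma 2.2]. ∎

For any fixed $\beta<1/2$, taking $\eta=\epsilon d^{-\beta}$ gives a learner that an omniscient teacher teaches to accuracy $\eta$ with one example. Blind teaching to accuracy $\epsilon$ requires superpolynomially many.

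### 4.2. Necessity of the Assumptions.

Take $d=1$ and $R=\pi$. Each of the following learners violates exactly one assumption of Section 2.

1. The losses $y\theta$ with $|y|\le1$ and $\tau=1$ are not bounded below. The updates are translations.
2. The losses $\frac12(\theta-y)^2$ with $|y|\le\pi$ and $\tau=2$ have $\tau=2/L$. The updates are reflections.
3. The losses $1+\cos(\theta-y)$ with $y\in\mathbb R$ and $\tau=1$ are not convex. The updates commute with translation by $2\pi$.

In each case, an omniscient teacher reaches the target exactly with at most four examples. The states $\pi$ and $-\pi$, however, stay $2\pi$ apart under every word, so $T_{\rm blind}(\epsilon)=\infty$ for all $\epsilon<\pi$.

Two quantitative questions remain open. We do not know whether the quadratic dependence on $T$ is necessary when $K=\Theta$, or whether Theorem 3.9 holds without the assumption on the Hessians.
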